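# Winning Strategies in Random Parity Games Are Either Logarithmic or Linear in Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes a winning strategy must use in a random parity game with $n$ nodes and fixed degree $d\ge2$. We prove a dichotomy that holds for every ownership bias and every priority distribution. With high probability, if the `SWCP` (Self-Winning Cycles Propagation) algorithm of Combes and Touati decides the starting node, then the smallest winning strategy has order $\ln n$ nodes. Otherwise it has order $n$ nodes. In balanced games of degree two the second case occurs with high probability, so every correct solver must read a linear part of the game to find the winner of a single node. We also determine the limit law of the size on the logarithmic scale. The main step is an interpolation argument for a prize-collecting relaxation of the game.

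## 1 Introduction and Contribution

### 1.1 Parity Games

A parity game is played by the players $+1$ (odd) and $-1$ (even) on a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes. Each node has an owner and an integer priority. A token moves along the edges, each move being chosen by the owner of the current node. The parity of the largest priority seen infinitely often names the winner. From every node, one of the players has a memoryless winning strategy [16].

### 1.2 The Size of a Winning Strategy

For a memoryless strategy $\sigma$ and a node $v$, let $\mathcal G^\sigma(v)$ consist of the nodes and edges that the token can use when it starts at $v$ and the player follows $\sigma$. The *size* of $\sigma$ from $v$ is the number of nodes of this graph. We study

$$s(v)=\text{the least size of a winning strategy from }v .$$

Equivalently, $s(v)$ is the size of the smallest dominion containing $v$.

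**Fact 1.** If a player can win from $v$ while keeping the token in a set $S$, possibly using memory, then $s(v)\le|S|$.

This follows from memoryless determinacy of the subgame formed by the nodes that can be visited.

**Fact 2.** Consider an algorithm that queries nodes to learn their owner, priority and successors. If it is correct on all games of degree $d$, it makes at least $s(v)$ queries before naming the winner of $v$.

Indeed, give every unqueried node $d$ loops and a priority that favours the loser. The output is unchanged, so the winner must be able to win inside the queried set. Conversely, the nodes of a winning strategy prove who wins. Thus $s(v)$ is exactly the size of the smallest certificate for $v$.

### 1.3 Random Games and Self-Winning Cycles

Combes and Touati [6] call a cycle *self-winning* if one player owns all its nodes and its largest priority has her parity. Their algorithm `SWCP` finds the nodes from which a player can force the token onto such a cycle. They prove that in balanced random games of large degree it decides a given node with high probability. They conjecture that degree two is hard.

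This is a very restricted way to win, since the opponent eventually stops moving. General strategies may let him move forever, and their branches may merge to save nodes. We ask whether this freedom produces small strategies where self-winning cycles fail. It does not.

### 1.4 Our Contribution

(i) We prove that $s(v)$ has order $\ln n$ when `SWCP` decides $v$, and order $n$ when it does not (Theorem 1). In this sense `SWCP` decides all nodes that have a sublinear certificate.

(ii) We prove that a player who owns each node with probability at most $1/d$ has no sublinear strategy from a typical node, winning or not (Theorem 2). The difficult case is the balanced game of degree two, which is critical.

(iii) We find the limit law of $s(v)/\ln n$ and the limiting success probability of `SWCP` (Theorem 3). This includes the biased games left open in [6].

In balanced games the size is therefore not monotone in the degree. It has order $\sqrt n$ for $d=1$ by the birthday problem, order $n$ for $d=2$, and order $\ln n$ for $d\ge4$.

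## 2 Related Work

### 2.1 Complexity of Parity Games

Parity games were solved in quasi-polynomial time in [5]. Preprints from 2026 give polynomial algorithms; see Comin [7], who builds on work of OpenAI and of Hajiaghayi and Mittal. These rule out the conjecture of [6] as a statement about running time. Our results show that degree two is nevertheless extremal for the amount of the game that must be read.

The sufficient condition of [6] for the success of `SWCP` holds for $d\ge11$. For $d=2$, that paper shows that a given node is unlikely to lie on a self-winning cycle. Random ownership on a fixed graph is studied in [4].

### 2.2 Small Strategies and Local Solvers

Local solvers [9, 14] are motivated by the possibility that a winning strategy covers only a small part of the graph. The algorithm of [12] searches for small dominions. Ehlers [8] shows that the least size of a winning strategy is NP-hard to approximate within any constant, and proves a version of Fact 1. Experiments with partial solvers find that their failures on random games are concentrated at low degree [11]. We know of no earlier analysis of $s(v)$ in random games.

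### 2.3 Random Trees and the Cavity Method

The balanced game of degree two looks locally like the AND/OR tree of Pemantle and Ward [13]. The least number of branches of a strategy on this tree follows Pemantle's min-plus recursion. Auffinger and Cable [3] prove that at depth $R$ this number is $\exp(\Theta(\sqrt R))$ in probability. The game is a tree only to depth $O(\ln n)$, so this gives a subpolynomial lower bound on $s(v)$. Counting strategies, as in (3) below, stops at about $n^{1/3}$.

Our proof of the linear bound borrows general ideas from random optimization. These are differences of optimal values [2], comparison of systems that differ at one node [1], interpolation [10], and the replacement of a constraint by a finite price [15]. We use no theorem from these papers.

## 3 Main Result

### 3.1 Assumptions and Notation

**Assumption 1.** Fix an integer $d\ge2$, numbers $q_{+1},q_{-1}>0$ with sum $1$, and a distribution $\mathcal P$ on $\mathbb N$. Each node belongs to player $i$ with probability $q_i$, draws its priority from $\mathcal P$, and draws $d$ successors uniformly from $\mathcal V$. All these choices are independent.

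The game is *balanced* if $q_{+1}=q_{-1}$ and $\mathcal P$ gives mass $1/2$ to each parity. The node $v$ is fixed in advance, and w.h.p. means with probability tending to $1$ as $n\to\infty$.

In [6] the successors of a node are distinct. Imposing this, or also forbidding loops, conditions on an event whose probability is bounded away from $0$. All our w.h.p. statements therefore hold in that model too.

Let $\mathcal V_i$ be the set of nodes of player $i$, let $\mathcal G_i$ be the subgraph it induces, and put $\mu_i=dq_i$. Let $D_i$ be the set of nodes from which player $i$ can force the token onto one of her self-winning cycles. `SWCP` *decides* $v$ when $v\in D_{+1}\cup D_{-1}$.

A node is *admissible* for player $i$ if its priority is at most some priority of her parity in the support of $\mathcal P$. Let $\pi_i$ be the probability of this. Every node on a cycle that she wins is admissible.

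### 3.2 Main Theorem

**Theorem 1.** *Under Assumption 1, let $\omega=\omega(n)\to\infty$ arbitrarily slowly. Then w.h.p. one of the following holds:*

*(a) `SWCP` decides $v$, and $\log_d n\le s(v)\le\omega\ln n$;*

*(b) `SWCP` does not decide $v$, and $s(v)\ge n/\omega$.*

The main ingredient is the following bound. It does not involve the priorities, so it applies even when an adversary chooses them after seeing the graph.

**Theorem 2.** *Under Assumption 1, suppose that $\mu_i\le1$. Then for all $n,m\ge1$,*

$$\mathbb P(\text{player $i$ has a strategy of size at most $m$ from $v$})\le40\,(m/n)^{1/7}.$$

### 3.3 Additional Results

Let $\mathcal T$ be the infinite $d$-ary tree with independent owners drawn as above. Let $L_i\in\{1,2,\dots,\infty\}$ be the least number of plays from the root compatible with a strategy of player $i$. We will see that at most one of $L_{+1},L_{-1}$ is finite, and that $L_i=\infty$ almost surely if $\mu_i\le1$.

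If $\mu_i>1$, let $\eta_i\in(0,1)$ solve $\eta=e^{\mu_i(\eta-1)}$. Let $w_i(k)$ be the probability that the largest of $k$ independent priorities has the parity of player $i$, and set

$$\lambda_i=\sum_{k\ge1}\frac{\mu_i^k}{k}\,w_i(k)\,(1-\eta_i^k)\in[0,\infty].\tag{1}$$

If $\mu_i\le1$, set $\lambda_i=0$. Let $B_i$ be a Bernoulli variable with mean $1-e^{-\lambda_i}$, independent of $\mathcal T$.

**Theorem 3.** *Under Assumption 1, $s(v)/\ln n$ converges in distribution on $[0,\infty]$ to*

$$\xi=\begin{cases}L_i/\ln\mu_i&\text{if }L_i<\infty\text{ and }B_i=1,\\ \infty&\text{if there is no such player } i.\end{cases}$$

*The probability that `SWCP` decides $v$ tends to $\mathbb P(\xi<\infty)$.*

**Corollary 1.** *Consider balanced games.*

- *If $d=2$, case (b) of Theorem 1 holds w.h.p.*
- *If $d\ge4$, or if $d=3$ and $\min_i\pi_i\ge2/3$, case (a) holds w.h.p. Moreover $s(v)/\log_{d/2}n$ converges in distribution to the finite random integer $\min(L_{+1},L_{-1})$.*
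- *If $d=3$ and $\min_i\pi_i<2/3$, both cases have positive limiting probability.*

### 3.4 The $d=2$ Regime and a Conjecture

In the balanced game of degree two, Theorem 2 applies to both players. By Fact 2, every correct solver then makes $\Omega(n)$ queries on average, however it selects them.

We do not expect the exponent $1/7$ to be optimal. We conjecture that in this game the probability in Theorem 2 has order $\sqrt{m/n}$ for $n^{1/3}\le m\le n$.

## 4 Analysis

Subsection 4.1 collects the tools needed when $\mu_i>1$. Subsections 4.2 and 4.3 prove Theorem 2, and use only inequality (2) from Subsection 4.1. Subsection 4.4 proves the remaining statements.

We fix a player $i$ ("she") and drop the index from $q,\mu,\pi,\lambda,\eta,w$. Strategies are hers unless stated otherwise.

### 4.1 Preliminary Results

**The infinite tree.** Put $\varphi_i(x)=q(1-(1-x)^d)+(1-q)x^d$. Then

$$\varphi_i(x)\le x\ \text{ on }[0,1]\quad\text{if }\mu\le1.\tag{2}$$

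Indeed, $\varphi_i(x)$ is nondecreasing in $q$, so we may take $q=1/d$. Then (2) is the expectation of $\mathbf 1_{N\ge1}+(d-1)\mathbf 1_{N=d}\le N$ for $N\sim\text{Binomial}(d,x)$.

Let $L_i^{(R)}$ be defined like $L_i$, but for plays of length $R$. By compactness, $L_i^{(R)}\uparrow L_i$. A strategy on $\mathcal T$ has finitely many plays exactly when it meets finitely many nodes of the opponent.

**Proposition 1.** *If $\mu\le1$, then $L_i=\infty$ almost surely. If $\mu>1$, then almost surely exactly one of $L_i,L_{-i}$ is finite, and $\lambda=\infty$ if and only if $\mu\pi\ge1$.*

*Proof.* Let $x_i=\mathbb P(L_i<\infty)$. Infinite paths owned by $i$ exist with positive probability exactly when $\mu>1$, so $x_i>0$ exactly in that case. Conditioning on the root gives $x_i=\varphi_i(x_i)$. Since $\varphi_{-i}(y)=1-\varphi_i(1-y)$, the number $1-x_{-i}$ is also a fixed point of $\varphi_i$. A play cannot eventually stay among the nodes of both players, so $L_i$ and $L_{-i}$ are never both finite. Hence $x_i\le1-x_{-i}$.

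Let $\mu>1$. The nonzero polynomial $\varphi_i(x)-x$ is quadratic if $d=2$, and has positive third derivative on $[0,1]$ if $d\ge3$. It thus has at most three zeros there, counted with multiplicity, and two of them are $0$ and $1$.

If $\mu_{-i}>1$, both $x_i$ and $1-x_{-i}$ lie in $(0,1)$, so they are equal. If $\mu_{-i}\le1$, then (2) gives $\varphi_i(x)\ge x$. An interior zero would be double, so there is none and $x_i=1$. In both cases $x_i+x_{-i}=1$.

Finally, $w(k)\le\pi^k$, so $\lambda<\infty$ if $\mu\pi<1$. If $\mu\pi\ge1$, the support of $\mathcal P$ contains a priority $p$ of her parity with $\mu\,\mathcal P([0,p])\ge1$. Then $\mu^kw(k)\ge\mathcal P(\{p\})$ for all $k$, and (1) diverges. ∎

**Counting strategies.**

**Proposition 2.** *Let $\mu>1$ and $\varepsilon>0$.*

*(a) W.h.p., for every $j$, every strategy from $v$ that meets $j$ nodes of the opponent has size at least*
$$\min\{\ln^2n,\ (1-\varepsilon)(1+(d-1)j)\log_\mu n\}.$$

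*(b) If $\mu\pi<1$, there is $\varepsilon_0>0$ such that the following holds w.h.p. for each fixed $M$. For all $\sigma$ and $u$, if $\mathcal G^\sigma(u)$ has at most $\varepsilon_0n$ nodes and contains a node of the opponent, then it contains more than $M$ inadmissible nodes.*

*Proof.* Explore breadth first a graph $\mathcal G^\sigma(u)$ with $m$ nodes, $j$ of them the opponent's. The search examines $m+(d-1)j\le dm$ edges. Exactly $r=1+(d-1)j$ of them lead to nodes already found.

Record the sequence of owners, which of the $d$ edges she chooses at each of her nodes, and the positions of those $r$ edges. There are at most $\binom mj d^{m-j}\binom{dm}r$ records. Each occurs with probability at most $q^{m-j}(m/n)^r$. For given $u,m,j$, the expected number of records that occur is therefore at most

$$\binom mj\binom{dm}{r}\Big(\frac mn\Big)^r\mu^{m-j}.\tag{3}$$

(a) Since $j\le r$, this is at most $(dm^3/n)^r\mu^m$. For $m$ below the stated bound it is at most $(d\,n^{-\varepsilon}\ln^6n)^r$. The sum over $j\le m\le\ln^2n$ tends to $0$.

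(b) If $\pi=0$, replace it by a small positive number. Choose $\theta\in(0,1)$ with $\mu\pi(1+\theta)^{d+1}<1$, and put $\varepsilon_0=\theta^2$. For $j\ge1$ and $m\le\varepsilon_0n$ we have $r\ge2$, and hence $(m/n)^r\le(m/n)^2\theta^{j+r-4}$.

The priorities are independent of the record. The probability that at most $M$ of the $m$ nodes are inadmissible is at most $m^M\pi^{m-M}$. Summing over $u,j,m$ gives at most

$$\frac{\theta^{-4}\pi^{-M}}{n}\sum_{m\ge1}m^{M+2}\big[\mu\pi(1+\theta)^{d+1}\big]^m=O(1/n).\qquad∎$$

**Exploring a player's own subgraph.** Let $h=\lceil\ln\ln n\rceil$. The first $2h$ levels below $v$ contain $(\ln n)^{O(1)}$ nodes. We couple the game with $\mathcal T$ so that these levels agree w.h.p.

Fix integers $R,\ell\ge1$. A node at depth $R$ is *lasting* for player $i$ if an infinite path of $\mathcal T$ owned by her starts there. A cycle of $\mathcal G_i$ is *short* if it has at most $\ell$ nodes. It is *accessible* if, from some node, the shortest path to it in $\mathcal G_i$ has length $h$.

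**Proposition 3.** *Let $\mu>1$ and $\varepsilon>0$. There is $c>0$ such that:*

*(a) W.h.p. every lasting node reaches, within $\mathcal G_i$, at least $cn$ nodes and at least one cycle. It also reaches every short accessible cycle in at most $(1+\varepsilon)\log_\mu n$ steps.*

*(b) The number $X_\ell$ of her short accessible self-winning cycles converges to a Poisson variable whose mean is the sum of the first $\ell$ terms of (1). It is asymptotically independent of any fixed number of levels of $\mathcal T$.*

*(c) The number of nodes that reach a short inaccessible cycle within $\mathcal G_i$ is bounded in probability.*

The proof is a standard branching argument and is given in the appendix.

### 4.2 Reduction to Degree Two

Let $\mathcal Q$ be a property of directed graphs that ignores edge multiplicities and is inherited by subgraphs. Let $P_{d,q}$ be the probability that $\mathcal G^\sigma(v)$ has property $\mathcal Q$ for some strategy $\sigma$. Here we also allow $d=q=1$.

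**Proposition 4.** *If $d\ge2$ and $dq\le1$, then $P_{d,q}\le P_{2,1/2}\le P_{1,1}$.*

*Proof.* We change the law of one node $u$ at a time, conditioning on all the others. Call a set of nodes *good* if she could achieve $\mathcal Q$ were $u$ a node of the opponent with that set of successors. Nonempty subsets of good sets are good. If she owns $u$, she achieves $\mathcal Q$ exactly when one of its successors forms a good singleton.

Let $x$ and $y$ be the probabilities that one uniform node, respectively two independent uniform nodes, form a good set. Then $0\le y\le x^2$. Under the three laws for $u$, her probabilities of success are, respectively,

$$\text{at most }\ q\big(1-(1-x)^d\big)+(1-q)\,y\,x^{d-2},\qquad x-\frac{x^2-y}2,\qquad x.$$

The second expression is at most the third. The first two are affine in $y$, so it suffices to compare them at the endpoints. At $y=x^2$ the comparison is (2). At $y=0$ it reads $dq\int_0^x(1-t)^{d-1}\,dt\le\int_0^x(1-t)\,dt$, which holds. ∎

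**Proposition 5.** *If $\mu\le1$, then w.h.p. $v\notin D_i$.*

*Proof.* Condition on $u\in\mathcal V_i$, and let $\tau$ be the number of nodes reachable from $u$ in $\mathcal G_i$. Explore them one at a time. At step $t$ at least $t$ of them are known, so the step finds at most $1-t/n$ new ones on average. Hence

$$\mathbb E[\tau-1]\le\mathbb E\sum_{t=1}^{\tau}(1-t/n),$$

which gives $\mathbb E\tau^2\le2n$. Also, $\tau$ is dominated by the total size of a branching process with offspring law Binomial$(d,q)$, which is almost surely finite. The bound $\mathbb E\tau\le t+\sqrt{2n\,\mathbb P(\tau>t)}$, valid for every $t$, now gives $\mathbb E\tau=o(\sqrt n)$.

Each explored edge returns to $u$ with probability $1/n$. So the set $Y$ of nodes on cycles of $\mathcal G_i$ satisfies $\mathbb E|Y|\le d\,\mathbb E\tau$. Choose $k=o(\sqrt n)$ such that $|Y|\le k$ w.h.p.

If $v\in D_i$, she has a memoryless strategy that forces the token into $Y$ and keeps it there. All cycles of this strategy lie in $Y$. Apply Proposition 4 to the property of having no cycle longer than $k$. In degree one, the path from $v$ closes a cycle of length at most $k$ with probability at most

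$$\frac kn\sum_{t\ge1}e^{-t(t-1)/(2n)}=O(k/\sqrt n)=o(1).\qquad∎$$

### 4.3 Prizes, Free Nodes and Interpolation

We now prove Theorem 2. By Proposition 4 we may assume that $d=2$ and $q=1/2$.

Call $S\subseteq\mathcal V$ *closed* if each of her nodes in $S$ has a successor in $S$, and each of the opponent's nodes in $S$ has both successors in $S$. The nodes of a strategy form a closed set, and unions of closed sets are closed.

We pay her for the prizes in a closed set and charge her one unit per node. When prizes are worth one unit and are sparse, she gains almost nothing. If small closed sets were common, she would gain a good share of the total when prizes are very rare and very valuable. We move from the first situation to the second with the total value fixed, and show that her profit hardly increases.

**The relaxed problem.** Take $K\ge1$, $\kappa>0$ and $\gamma\in(0,1)$. Build a random system $H$ from the game in two independent steps.

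- Declare each node *free* independently with probability $\gamma$. The owner and successors of a free node are erased, and it imposes no condition on closed sets.
- Place a Poisson$(\kappa)$ number of prizes at independent uniform nodes. Let $\rho(S)$ be the number of prizes in $S$.

Define the optimal profit and its mean by

$$\Psi(H)=\max_{S\text{ closed}}\big(K\rho(S)-|S|\big),\qquad \Pi=\mathbb E\,\Psi(H).$$

For a set of nodes $A$, the loss from having to include $A$ is

$$Z_H(A)=\Psi(H)-\max_{S\supseteq A,\ S\text{ closed}}\big(K\rho(S)-|S|\big).$$

It is nonnegative and nondecreasing in $A$. It is finite because $\mathcal V$ is closed.

Let $u_1,u_2,u$ be independent uniform nodes. Write $Z_j=Z_H(\{u_j\})$ and $Z_{12}=Z_H(\{u_1,u_2\})$. Let $H^u$ be $H$ with $u$ made free, and put

$$\Delta=\Psi(H^u)-\Psi(H)\ge0,\qquad f=\frac1K\,\mathbb E\big[Z_1\mathbf 1_{Z_1\le K}\big].$$

**Derivatives.** An extra prize at $u_1$ raises $\Psi$ by $(K-Z_1)^+$. Differentiating the Poisson and Bernoulli weights gives

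$$\partial_\kappa\Pi=\mathbb E(K-Z_1)^+,\qquad \partial_\gamma\Pi=\frac{n\,\mathbb E\Delta}{1-\gamma}\ge n\,\mathbb E\Delta.\tag{4}$$

For irrational $K$, all optimal sets contain the same number of prizes, and this number is $\partial_K\Psi$. It is at most the number of prizes that lie in some optimal set. An extra prize at $u_1$ lies in an optimal set of the enlarged system exactly when $Z_1\le K$. The Mecke formula for Poisson processes therefore gives $\partial_K\Pi\le\kappa\,\mathbb P(Z_1\le K)$. With (4),

$$K\,\partial_K\Pi-\kappa\,\partial_\kappa\Pi\le\kappa Kf.\tag{5}$$

The function $\Psi$ is piecewise linear in $K$, with slope at most $\rho(\mathcal V)$, and $0\le\Psi\le K\rho(\mathcal V)$. So along any smooth curve of parameters indexed by $K$, the function $\Pi$ is locally Lipschitz. By dominated convergence it may be differentiated term by term at irrational $K$.

**Stability.** The law of $H$ with an extra prize at $u_1$ has density $\rho(\mathcal V)/\kappa$ with respect to the law of $H$. The law of $H^u$ has density equal to the number of free nodes divided by $\gamma n$. These densities have variances at most $1/\kappa$ and $1/(\gamma n)$. The two total variation distances from the law of $H$ are thus at most

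$$\frac1{2\sqrt\kappa}\qquad\text{and}\qquad\frac1{2\sqrt{\gamma n}}.\tag{6}$$

**Proposition 6.** *For all values of the parameters,*

$$f^2\le\frac{2\,\mathbb E\Delta}K+4\gamma+\frac2{\sqrt{\gamma n}}+\frac1{2\sqrt\kappa}.$$

*Proof.* Write $\tilde z=\min(z,2K)$, and put

$$\Gamma=\mathbb E\big[\tilde Z_{12}-\max(\tilde Z_1,\tilde Z_2)\big].$$

We bound $\Gamma$ from below and from above.

*Adding two prizes.* An extra prize at $u_j$ gains $g_j=(K-Z_j)^+$. Extra prizes at both nodes gain

$$g_{12}=\max\{0,\ K-Z_1,\ K-Z_2,\ 2K-Z_{12}\}.$$

The mean gain from one extra prize is a function of the system with values in $[0,K]$. Comparing its values before and after the prize at $u_1$ is added, (6) gives

$$\mathbb E[g_{12}-g_1]\le\mathbb Eg_2+\frac K{2\sqrt\kappa}.$$

We claim that

$$\frac{Z_1Z_2}K\,\mathbf 1_{Z_1\le K}\mathbf 1_{Z_2\le K}\le(g_{12}-g_1-g_2)+\big(\tilde Z_{12}-\max(\tilde Z_1,\tilde Z_2)\big).$$

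If some $Z_j>K$, then $g_j=0$ and both brackets are nonnegative. Otherwise $g_1+g_2=2K-Z_1-Z_2$ and $g_{12}\ge2K-\tilde Z_{12}$. The right side is then at least $\min(Z_1,Z_2)\ge Z_1Z_2/K$, as claimed.

Given $H$, the variables $Z_1,Z_2$ are independent and identically distributed. By Jensen's inequality the left side has mean at least $Kf^2$. Hence

$$Kf^2\le\Gamma+\frac K{2\sqrt\kappa}.\tag{7}$$

*Freeing one node.* Define

$$\psi(H)=\mathbb E\Big[\tfrac12\min(\tilde Z_1,\tilde Z_2)+\tfrac12\tilde Z_{12}\ \Big|\ H\Big]\in[0,2K].$$

The minimum and the maximum of two numbers add up to their sum, so $\mathbb E\psi(H)=\mathbb E\tilde Z_1+\Gamma/2$.

Let $u',u''$ be the successors of $u$ in the original game, and put

$$Z'=\begin{cases}\min\big(Z_{H^u}(\{u'\}),\,Z_{H^u}(\{u''\})\big)&\text{if she owns }u,\\ Z_{H^u}(\{u',u''\})&\text{otherwise.}\end{cases}$$

The owner and successors of $u$ are independent of $H^u$, so $\mathbb E\tilde Z'=\mathbb E\psi(H^u)$.

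Suppose that $u$ is not free in $H$. A closed set of $H$ containing $u$ is also closed in $H^u$. It contains one of $u',u''$ if she owns $u$, and both otherwise. Therefore $\Psi(H)-Z_H(\{u\})\le\Psi(H^u)-Z'$, that is, $Z'\le Z_H(\{u\})+\Delta$. In all cases,

$$\tilde Z'\le\tilde Z_H(\{u\})+\Delta+2K\,\mathbf 1_{u\text{ free in }H}.$$

Taking expectations and using (6),

$$\mathbb E\tilde Z_1+\frac\Gamma2\le\mathbb E\psi(H^u)+\frac K{\sqrt{\gamma n}}\le\mathbb E\tilde Z_1+\mathbb E\Delta+2K\gamma+\frac K{\sqrt{\gamma n}}.$$

Cancel $\mathbb E\tilde Z_1$ and substitute the resulting bound on $\Gamma$ into (7). ∎

**The interpolation.** Fix $\beta\in(0,1)$. As $K$ increases from $1$ to $2m$, set

$$\delta=\beta/K,\qquad\kappa=\delta n,\qquad\gamma=\delta^{2/3}.$$

The mean total value of the prizes stays equal to $\beta n$. Free nodes are gradually withdrawn, and the resulting loss of profit will absorb the term $\mathbb E\Delta$ in Proposition 6. By (4) and (5),

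$$K\frac{d\Pi}{dK}\le\beta n f-\frac23\gamma n\,\mathbb E\Delta .$$

Since $\gamma n\ge\kappa$, Proposition 6 gives

$$f\le\sqrt{2\,\mathbb E\Delta/K}+2\delta^{1/3}+2\kappa^{-1/4}.$$

For every $y\ge0$, completing the square gives

$$\beta\sqrt{2y/K}-\frac23\gamma y\le\frac{3\beta^2}{4K\gamma}=\frac34\beta\,\delta^{1/3}.$$

Consequently, for almost every $K$,

$$\frac K{\beta n}\,\frac{d\Pi}{dK}\le3\Big(\frac\beta K\Big)^{1/3}+2\Big(\frac K{\beta n}\Big)^{1/4}.$$

At $K=1$ we have $\Psi\le\sum_{a\in\mathcal V}(\rho(\{a\})-1)^+$, so $\Pi\le\beta^2n/2$. Integrating, we find that at $K=2m$,

$$\frac\Pi{\beta n}\le10\,\beta^{1/3}+8\Big(\frac{2m}{\beta n}\Big)^{1/4}.\tag{8}$$

**Proof of Theorem 2.** Let $P$ be the probability in the theorem, and take $K=2m$. Let $N$ count the prizes at nodes from which she has a strategy of size at most $m$ in the original game. By symmetry, $\mathbb EN=\kappa P$.

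Choose one such strategy for each of these prizes. The union of their node sets is closed and has profit at least $2mN-mN$. Hence $\Pi\ge m\kappa P=\beta nP/2$.

We may assume $2m<n$, since the bound is trivial otherwise. With $\beta=(2m/n)^{3/7}$, inequality (8) gives

$$P\le36\,(2m/n)^{1/7}\le40\,(m/n)^{1/7}.\qquad∎$$

### 4.4 Putting It Together

For Theorem 1, it suffices to show for each player $i$ that w.h.p.:

- if $v\in D_i$, then $\log_dn\le s(v)\le\omega\ln n$;
- if $v\notin D_i$, then she has no winning strategy from $v$ of size below $n/\omega$.

For $\mu\le1$ this follows from Theorem 2 and Proposition 5. Let $\mu>1$. We call an event *negligible* if its probability tends to $0$ as $n\to\infty$ and then $R,\ell\to\infty$, and we discard such events.

By Proposition 1, exactly one player $i^*$ has $L_{i^*}<\infty$. An optimal strategy of $i^*$ on $\mathcal T$ meets finitely many nodes of the other player. Outside a negligible event, these nodes all have depth below $R$, and $L_{i^*}^{(R)}=L_{i^*}$. Player $i^*$ can then force the token, in $R$ moves, to one of $L_{i^*}$ nodes that are lasting for $i^*$.

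**Case 1: $i^*=-i$.** Apply Proposition 3(a) to the opponent. Whatever she does, he can lead the token to at least $cn$ different nodes. So each of her strategies has size at least $cn$. He can also keep the token in $\mathcal V_{-i}$ from time $R$ on, so $v\notin D_i$.

**Case 2: $i^*=i$ and $X_\ell\ge1$.** From each of the $L_i$ lasting nodes, she follows a shortest path in $\mathcal G_i$ to one fixed short accessible self-winning cycle. Thus $v\in D_i$. By Fact 1 and Proposition 3(a),

$$s(v)\le d^{R+1}+\ell+(1+\varepsilon)L_i\log_\mu n.$$

A strategy that meets $j$ nodes of the opponent reaches at most $1+(d-1)j$ nodes at depth $R$. Hence $1+(d-1)j\ge L_i^{(R)}=L_i$, and Proposition 2(a) gives

$$s(v)\ge(1-\varepsilon)L_i\log_\mu n.$$

For small $\varepsilon$ this exceeds $\log_dn$, since $\mu<d$.

**Case 3: $i^*=i$ and $X_\ell=0$.** If $\mu\pi\ge1$, then $\lambda=\infty$, and this case is negligible by Proposition 3(b). So let $\mu\pi<1$. The expected number of her self-winning cycles of length $k$ is at most $(\mu\pi)^k/k$. Outside a negligible event all of them are short, and hence inaccessible.

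Let $A$ be the set of nodes that reach one of these cycles within $\mathcal G_i$. By Proposition 3(c), we may assume $|A|\le M$ for a large constant $M$, at an arbitrarily small cost in probability. By symmetry, $\mathbb P(v\in A,\ |A|\le M)\le M/n$, so we may also assume $v\notin A$.

She can keep the token in $A$ once it is there. Every node of hers with a successor in $A$ belongs to $A$. No node of the opponent has all its successors in $A$: from such a node she would have a strategy of size at most $M+1$, which Proposition 2(b) excludes. Thus $D_i=A$, and $v\notin D_i$.

Suppose that $\sigma$ wins from $v$ and has size at most $\varepsilon_0n-M$. By the previous paragraph, every node of $\mathcal G^\sigma(v)-A$ has a successor in that graph. Let $T$ be one of its terminal strongly connected components. Each node of $T$ lies on a cycle in $T$, which she wins, so all nodes of $T$ are admissible. Some node $u\in T$ belongs to the opponent, since otherwise these cycles would be self-winning and lie in $A$.

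From $u$, let her follow $\sigma$ on $T$ and stay in $A$ once she reaches it. This strategy remains in $T\cup A$. It has at most $\varepsilon_0n$ nodes, at most $M$ of them inadmissible, which contradicts Proposition 2(b).

The events in Theorem 1 do not depend on $R$, $\ell$ or $M$, so the three cases prove it. ∎

**Proof of Theorem 3.** Outside a negligible event, `SWCP` decides $v$ exactly when Case 2 holds for some player $i$. In that case $s(v)/\ln n$ is within a factor $1\pm2\varepsilon$ of $L_i/\ln\mu_i$. Otherwise $s(v)\ge n/\omega$.

Any event of $\mathcal T$ can be approximated in probability by events that depend on finitely many levels. So Proposition 3(b) shows that $X_\ell$ is asymptotically independent of $L_i$. Letting $\ell\to\infty$ and $\varepsilon\to0$ gives the result. ∎

**Proof of Corollary 1.** In a balanced game, $\mu_i=d/2$ and $\pi_i\ge1/2$. For $d=2$, both $L_i$ are almost surely infinite. For $d\ge3$, each is finite with probability $1/2$, by Proposition 1 and symmetry. Moreover $\lambda_i=\infty$ exactly when $\pi_i\ge2/d$, and at least one player has $\pi_i=1$. The three claims now follow from Theorems 1 and 3. ∎

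## 5 Conclusion

In a random parity game of fixed degree $d\ge2$, the winner of a typical node has either a logarithmic certificate built from self-winning cycles, or no sublinear certificate at all. Balanced games of degree two fall in the second class, which gives an unconditional sense in which they are hard. For these games, the optimal exponent in Theorem 2 and the existence of a limit law for $s(v)/n$ remain open.

## Appendix: Proof of Proposition 3

We condition on the owners. W.h.p. $|\mathcal V_i|=qn+O(n^{2/3})$, and the edges remain independent and uniform.

We use a classical property of supercritical branching processes with finite variance: almost surely they either die out or grow exponentially. So generation $h$ is w.h.p. empty if the process dies out, and has at least $h$ members if it survives. In particular, w.h.p. each lasting node has at least $h$ descendants at distance $h$ in $\mathcal G_i$.

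**Short cycles.** A possible cycle of length $k$ consists of a cyclic sequence of $k$ distinct nodes of $\mathcal V_i$ and a choice of one of the $d$ edges at each. There are $(1+o(1))(\mu n)^k/k$ of them, and each is present with probability $n^{-k}$.

Fix $r$. The expected number of $r$-tuples of distinct short cycles in which two cycles intersect, or one contains $v$, is $O(1/n)$. This is because their union has more edges than freely chosen nodes.

Now condition on the presence of $r$ disjoint short cycles that avoid $v$. All other edges remain independent and uniform. Reveal $R+h$ levels below $v$, and then search $h$ levels backwards in $\mathcal G_i$ from each cycle. These searches see $(\ln n)^{O(1)}$ nodes on average, and w.h.p. never meet a node twice.

During the backward searches, $(1+O(n^{-1/3}))\mu n$ edges out of $\mathcal V_i$ are unrevealed. Each points to a given node of the current layer with probability $(1+O(n^{-1/3}))/n$. The backward searches can therefore be coupled w.h.p. with branching processes of offspring law Poisson$(\mu)$, independent of each other and of the levels below $v$. The process for a cycle of length $k$ starts with $k$ individuals.

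Such a cycle is thus accessible with probability $1-\eta^k+o(1)$. Independently, it is self-winning with probability $w(k)$. Let $\lambda^{(\ell)}$ be the sum of the first $\ell$ terms of (1). For every event $E$ determined by the first $R$ levels of $\mathcal T$, we obtain

$$\mathbb E\big[X_\ell(X_\ell-1)\cdots(X_\ell-r+1)\mathbf 1_E\big]=(\lambda^{(\ell)})^r\,\mathbb P(E)+o(1).$$

Since $R$ is arbitrary, the method of moments gives (b). A branching process that dies out has finite total size, and the expected number of short cycles is bounded. This gives (c).

**Growth of the searches.** Fix $\mu'\in(1,\mu)$ close to $\mu$. Continue a search beyond its first $h$ layers, admitting only unseen nodes of $\mathcal V_i$. Suppose that the current layer has $z$ nodes, and that at most $2cn$ nodes of $\mathcal V_i$ have been seen.

In a forward search, each of the $dz$ edges out of the layer finds a new node with conditional probability at least $q-O(c)$. In a backward search, each unseen node of $\mathcal V_i$ independently joins the next layer with probability at least $1-(1-z/n)^d$. Earlier backward steps only condition edges to avoid earlier layers, which preserves both bounds.

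For small $c$, Chernoff's bound shows that the next layer has at least $\mu'z$ nodes except with probability $e^{-c'z}$, where $c'>0$ is a constant. Starting from $z\ge h$, the total failure probability is at most $\sum_{t\ge0}\exp(-c'h\mu'^{\,t})=o(1)$. There are at most $d^R$ lasting nodes, so w.h.p. each reaches at least $cn$ nodes.

**Meeting of the searches.** Condition on the presence of one short cycle avoiding $v$, and perform the initial searches above. Suppose that the cycle is accessible, and fix a lasting node.

Grow the forward search from this node until a layer has at least $\sqrt n\ln n$ nodes, and leave the edges of that layer unrevealed. Then grow the backward search from the cycle until a layer has at least $\sqrt n$ nodes. The probability that no edge joins the two final layers is at most $(1-n^{-1/2})^{\sqrt n\ln n}\le1/n$. If $\mu'$ is close enough to $\mu$, the resulting path has length at most

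$$2h+\log_{\mu'}(n\ln n)+3\le(1+\varepsilon)\log_\mu n.$$

The expected number of pairs of a lasting node and a short cycle is bounded. So w.h.p. such a path exists for every lasting node and every short accessible cycle.

Finally, ignore the priorities in the proof of (b), so that $w(k)$ is replaced by $1$. The series (1) then diverges. A short accessible cycle therefore exists with probability arbitrarily close to $1$ when $\ell$ is large. Hence w.h.p. every lasting node reaches a cycle of $\mathcal G_i$, which completes the proof of (a). ∎
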